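# Repeated One-Trial Correction of Legacy AI Systems and the Collapse of Corrector Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mistake of a legacy AI system can be removed by a single neuron, and in high dimension this does almost no damage. We ask what happens when every mistake in a stream of inputs is removed in this way. For inputs equidistributed in an $n$-ball and $n\to\infty$, the system passes through plateaus separated by explicit, exponentially large times. Each plateau is the image of the previous one under a nonlinear map on Gaussian space. If the classes are half-spaces, the error is at least $1/4$ from the second plateau on, and this constant is sharp. Moreover, for any Lipschitz legacy score and all decision thresholds but at most one, the plateaus come to alternate between accepting everything and rejecting everything. The estimates are dimension-free. For arbitrary classes, the plateaus converge for at most one operating point of the legacy system.

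## 1. Introduction

Retraining a deployed AI system is expensive. Gorban, Burton, Romanenko and Tyukin [1] proposed to attach a *corrector* instead: a linear discriminant, built from one observed mistake, that overrules the system on a small spherical cap. They also suggested that repeating this step produces a network of rules which improves the original system. Such cascades, in which each corrected system becomes the next legacy system, are described in [2].

Much is known about the safety of one step. For the equidistribution in a ball, a random corrector with threshold $\alpha$ affects a given input with probability at most $(2\alpha)^{-n}$ [2]. Optimal separation estimates for many distributions are given in [3], and distribution-free guarantees for a single corrector in [4]. In language models, adding one neuron per mistake has been used in [5]. Degradation under long sequences of weight edits has been observed in [6] and analysed in [7].

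The separation estimates say how long a cascade leaves the legacy system essentially untouched. During that time, however, it does not reduce the error on new inputs either. Any improvement must come later, when correctors overlap and respond to each other's mistakes. We know of no earlier result on this regime.

We determine the behaviour of the cascade in this regime, and find that **repeated correction collapses instead of converging**. Take the caps of [1], for which $\alpha=1$. The behaviour changes after about $2^n, 2^{3n/2}, 2^{2n},\dots$ inputs and is asymptotically constant in between. For half-space classes, these plateaus generically approach the two constant classifiers in turn.

Section 2 defines the cascade. Section 3 derives the plateaus and proves the error bound, the collapse and the absence of convergence. Section 4 discusses the mechanism and the scope of the results, Section 5 gives explicit examples, and Section 6 concludes.

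## Notation

- $\nu$ is the equidistribution in the unit ball $B_n(1)$, and $\gamma$ is the standard Gaussian measure in the dimension at hand.
- $\|F\|_p=(\int|F|^p\,d\gamma)^{1/p}$ for $p\ne0$. All functions are measurable.
- $\Phi$ is the normal distribution function, $\sigma(v)=1/(1+e^{-v})$, and $\rho=1/\sqrt2$.
- $UF(x)=\mathbb E\,F(\rho x+\rho\xi)$, $\xi\sim\gamma$, is the Ornstein–Uhlenbeck operator.
- $F$ is *conical* if $F(\lambda x)=F(x)$ for $\lambda>0$. Then $\int F\,d\nu=\int F\,d\gamma$.
- $c,C$ are positive constants, independent of dimension, that may change from line to line.

We use the inequalities of Nelson [8], Borell [9] (for $F\ge0$) and Pisier [10]:
$$\|UF\|_2\le\|F\|_{3/2},\qquad \|UF\|_{-1/2}\ge\|F\|_{1/4},\qquad \Big\|F-\int F\,d\gamma\Big\|_1\le\sqrt{\tfrac\pi2}\int\|\nabla F\|\,d\gamma .$$
We also use Gaussian isoperimetry [11]: the $r$-neighbourhood of a set of measure $\Phi(a)$ has measure at least $\Phi(a+r)$.

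For $0\le F\le1$ and $\lambda>0$, the inequalities of Borell and Markov give
$$\gamma\{UF<\lambda\}\le\lambda^{1/2}\|F\|_1^{-2}.\tag{1}$$
For the same $F$, shifting $\xi$ by $x-x'$ and applying Hölder's inequality with exponents $20/19$ and $20$ gives a case of Wang's Harnack inequality [12]:
$$UF(x)\le e^{10\|x-x'\|^2}\,UF(x')^{19/20}.\tag{2}$$

## 2. Problem Formulation

Let $f:\mathbb R^n\to\{0,1\}$ give the true labels and let $g:\mathbb R^n\to\{0,1\}$ be the legacy system. Inputs $x_1,x_2,\dots$ are drawn independently from $\nu$. Fix $\alpha\in(1/\sqrt2,1]$. Put $H_0=g$ and
$$H_{t+1}(y)=\begin{cases}f(x_{t+1}),&\text{if }H_t(x_{t+1})\ne f(x_{t+1})\text{ and }\langle x_{t+1},y\rangle\ge\alpha\|x_{t+1}\|^2,\\ H_t(y),&\text{otherwise.}\end{cases}\tag{3}$$
Thus every mistake is corrected at once by the Fisher discriminant of [1, 2].

A function $h$ with values in $[0,1]$ is regarded as a randomized classifier. Its error is $\operatorname{err}(h)=\|h-f\|_1$. We ask:

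1. How long does the legacy behaviour last, and what replaces it?
2. Does the error of a good legacy system remain small?
3. Does the behaviour of the cascade eventually settle?

## 3. Mathematical Background

### 3.1. Plateaus of the cascade

**Definition 1.** The *plateau map* is
$$Th=\frac{U[f(1-h)]}{U[f(1-h)]+U[(1-f)h]},\tag{4}$$
with $Th=1/2$ if $\operatorname{err}(h)=0$. The *switching times* are $t_0=0$ and
$$t_j=(2\alpha)^n(2\alpha^2)^{(j-1)n/2},\qquad j\ge1.$$

The map $T$ reverses order. If $h$ makes errors of only one kind, then $Th$ is identically $0$ or $1$.

**Theorem 1.** *Fix $\varepsilon>0$ and $j\ge0$, and let $\omega_n/\sqrt n\to\infty$. For each $n$ let $f,g,\psi$ be conical, with $\varepsilon\le\|f\|_1\le1-\varepsilon$, $\operatorname{err}(g)\ge\varepsilon$ and $|\psi|\le1$. If*
$$t_j\,e^{\omega_n}\le t\le t_{j+1}\,e^{-\omega_n},\tag{5}$$
*then, as $n\to\infty$,*
$$\int\psi H_t\,d\nu-\int\psi\,T^jg\,d\gamma\to0\quad\text{in probability.}$$
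*Here $T^jg$ may be replaced by $T^jh$ whenever $\|h-g\|_1\to0$.*

The choices $\psi=1$ and $\psi=1-2f$ give the acceptance rate and the error of $H_t$.

*Proof of Theorem 1.* We need three lemmas. The first shows that errors cannot die out.

**Lemma 1.** *For any $f$ with $\varepsilon\le\|f\|_1\le1-\varepsilon$ and any $h$, we have $\operatorname{err}(Th)\ge c(\varepsilon)\sqrt{\operatorname{err}(h)}$.*

*Proof of Lemma 1.* We may assume that $\operatorname{err}(h)>0$ and $\operatorname{err}(Th)<\varepsilon/4$. Put $a=U[f(1-h)]$ and $b=U[(1-f)h]$. The sets $\{a>b\}$ and $\{a<b\}$ each have measure at least $\varepsilon/2$. By isoperimetry, there is $R=R(\varepsilon)$ such that the points within distance $R$ of both sets have measure at least $3/4$.

By continuity, each such point $x$ is within distance $R$ of a point where $a=b$. Two applications of (2), with $(20/19)^2<9/8$, give $\min(a,b)\ge c\max(a,b)^{9/8}$ at $x$. Hence $|Th-f|\ge c(a+b)^{1/8}$ at $x$. By (1), $a+b\ge\operatorname{err}(h)^4/4$ on a set of measure at least $1/2$. Integration over the intersection of these two sets proves the lemma. $\square$

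The inputs whose correctors would cover $y$ form the excluded ball of [2],
$$D_y=\{x:\ \alpha\|x\|^2\le\langle x,y\rangle\}.$$
Its volume relative to $B_n(1)$ is $m(y)=(\|y\|/2\alpha)^n$. A uniform point of $D_y$ has the form $X=(y+\|y\|u)/2\alpha$ with $u\sim\nu$. Therefore, for independent uniform points $X,X'$ of $D_y$,
$$\|X\|^2=\frac{\|y\|^2}{2\alpha^2}\big(1+O_P(n^{-1/2})\big),\qquad \cos(X,y)\to\rho,\qquad\cos(X,X')\to\tfrac12\tag{6}$$
in probability. Let $KF(y)$ be the mean of $F$ over $D_y$. If $F$ is conical, so is $KF$.

**Lemma 2.** *$\|KF-UF\|_2\to0$ uniformly over conical $F$ with $|F|\le1$.*

*Proof of Lemma 2.* Each operator chooses a cosine $\tau$, whose law depends at most on $\|y\|$, and averages $F$ over the directions having this cosine with $y$. In both cases $\tau\to\rho$ in probability when $y\sim\gamma$.

Expand $F=\sum F_k$ in spherical harmonics. By the Funk–Hecke and Laplace formulas [13], the averaging multiplies $F_k$ by $\mathbb E_\zeta(\tau+i\zeta\sqrt{1-\tau^2})^k$. Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Thus the squared $L^2$ distance from either $KF$ or $UF$ to $\sum\rho^kF_k$ is at most
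$$\mathbb E\sup_k\big|(\tau+i\zeta\sqrt{1-\tau^2})^k-\rho^k\big|^2 .$$
This tends to zero, since $\tau\to\rho<1$ and $\zeta\to0$ in probability. $\square$

Put $h_0=g$. Define $h_{i+1}$ from $h_i$ by (4) with $K$ in place of $U$, taking the value $1/2$ where the denominator vanishes. These functions are conical.

If $p\in[0,1]$ and $(a'+b')p=a'$, then $|a-(a+b)p|\le|a-a'|+|b-b'|$. Together with Lemma 2 this gives
$$\big\|(T^{i+1}h-h_{i+1})\,U|T^ih-f|\big\|_1\le\|T^ih-h_i\|_1+o(1).$$
By Lemma 1 and (1), $U|T^ih-f|$ is bounded away from zero in probability. Induction shows that, for every fixed $i$,
$$\|T^ih-h_i\|_1\to0,\quad\text{and}\quad K|h_i-f|\text{ is bounded away from zero in probability.}\tag{7}$$

Say that a possibly random sequence $\tau_n$ has *order $i$* if $n^{-1/2}\ln(t_{i+1}/\tau_n)$ and $n^{-1/2}\ln(\tau_n/t_i)$ tend to $+\infty$ in probability. For $i=0$ the second condition is omitted.

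**Lemma 3.** *Let $(Y,Y')$ be independent of the inputs, with a law invariant under simultaneous rotations. Suppose that $t\|Y\|^n$ and $t\|Y'\|^n$ have order $i$. Suppose also that, with probability tending to one, $Y,Y'\in B_n(1)$ and $\cos(Y,Y')\le3/4$. Put*
$$Z_t=H_t-h_i,\qquad C_t(y,y')=\mathbb E\,Z_t(y)Z_t(y').$$
*Then $\mathbb E|C_t(Y,Y')|\to0$.*

*Proof of Lemma 3.* For $i=0$ this follows from $P(Z_t(y)\ne0)\le tm(y)=t\|y\|^n/t_1$. Let $i\ge1$ and assume the lemma for $i-1$. Define
$$a=K[f(1-h_{i-1})],\qquad b=K[(1-f)h_{i-1}],\qquad \kappa=a+b,$$
$$a_k=K[1_{B_n(1)}f(1-H_k)],\qquad b_k=K[1_{B_n(1)}(1-f)H_k].$$
Let $d_k=\mathbb E(|a_k-a|+|b_k-b|)$, and let $\bar d_k(r)$ be its mean over the sphere of radius $r$.

We first show that $\bar d_k(r)\to0$ along all deterministic sequences for which $r\le1$ and $kr^n$ has order $i$. Take $y$ uniform on that sphere, and then $X,X'$ independent and uniform in $D_y$. By (6) and $2\alpha^2>1$, this pair satisfies the hypotheses of the lemma at time $k$ with order $i-1$. Omitting $1_{B_n(1)}$ changes $a_k$ and $b_k$ by $o(1)$. After that, the mean square of $a_k(y)-a(y)$ equals
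$$\mathbb E\big[f(X)f(X')\,(H_k-h_{i-1})(X)\,(H_k-h_{i-1})(X')\big],$$
which tends to zero by induction. The same argument applies to $b_k-b$.

Now fix $y,y'\in B_n(1)$ with $\|y\|\ge\|y'\|$ and $\cos(y,y')\le3/4$. Given the first $k$ inputs, the mean increment of $Z_k(y)$ is
$$m\big[a_k(1-H_k)-b_kH_k\big]=m\big[-\kappa Z_k+(a_k-a)(1-H_k)-(b_k-b)H_k\big],$$
with all functions evaluated at $y$. The values at $y$ and $y'$ can change simultaneously only if $x_{k+1}\in D_y\cap D_{y'}\subset D_{(y+y')/2}$. This has probability at most $(7/8)^{n/2}m(y)$. Since $m(y)+m(y')\le1$ for $n\ge2$,
$$|C_{k+1}(y,y')|\le\big(1-m(y)\kappa(y)\big)|C_k(y,y')|+m(y)\big(d_k(y)+d_k(y')+(7/8)^{n/2}\big).$$

Fix $Q>0$ and put $N=\lceil Q/m(y)\rceil$. If $N\le t/2$, iteration over the last $N$ steps gives
$$|C_t(y,y')|\le e^{-Q\kappa(y)}+m(y)\sum_{k=t-N}^{t-1}\big(d_k(y)+d_k(y')\big)+(Q+1)(7/8)^{n/2}.$$
With probability tending to one this bound applies to $Y,Y'$, ordered by norm, because $tm(Y)\to\infty$.

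Given the two norms, each of the two directions is uniform. The conditional mean of the middle term is therefore at most
$$(Q+1)\max_{t/2\le k\le t}\big(\bar d_k(\|Y\|)+\bar d_k(\|Y'\|)\big).$$
This is bounded. It tends to zero in probability, because $\bar d_k(r)\to0$ was proved along all admissible sequences. Let $n\to\infty$ and then $Q\to\infty$, using (7) for the first term. $\square$

To finish the proof of the theorem, take $Y,Y'$ independent with law $\nu$. Since $\|Y\|^n$ is uniform on $[0,1]$, Lemma 3 applies with $i=j$. Hence
$$\mathbb E\Big(\int\psi\,(H_t-h_j)\,d\nu\Big)^2\le\mathbb E|C_t(Y,Y')|\to0,$$
and (7) completes the proof. $\square$

**Remark 1.** Lemma 1 gives $\operatorname{err}(T^jg)\ge c(\varepsilon)\operatorname{err}(g)^{2^{-j}}$. Thus late plateaus have an error floor that does not depend on the initial accuracy.

### 3.2. A sharp error bound for half-spaces

In this subsection and the next, write $x=(z,w)\in\mathbb R\times\mathbb R^{n-1}$ and let $f=1\{z>0\}$.

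**Theorem 2.** *For every $n$, every $g:\mathbb R^n\to[0,1]$ and every $j\ge2$,*
$$\operatorname{err}(T^jg)\ge1/4 .$$

*Proof of Theorem 2.* The involution $h^*(z,w)=1-h(-z,w)$ preserves the error and commutes with $T$. Put $Sh=(Th)^*$ and $p_j=S^jg$. Then $S$ preserves order. Also $T^jg=p_j$ for even $j$, and $T^jg=p_j^*$ for odd $j$.

Let $V$ be the operator $U$ acting on $w$ alone. Let $\mu(d\zeta)=2\pi^{-1/2}e^{-\zeta^2}d\zeta$ on $(0,\infty)$. Writing out the Gaussian kernel in $z$, we get
$$Sp(z,w)=\frac{VA_z(w)}{VA_z(w)+VB_z(w)},\tag{8}$$
where
$$A_z(w)=\int e^{\sqrt2z\zeta}p(-\zeta,w)\,d\mu,\qquad B_z(w)=\int e^{-\sqrt2z\zeta}\big(1-p(\zeta,w)\big)\,d\mu .$$

Let $\mu_z$ be the probability measure proportional to $e^{\sqrt2z\zeta}\mu$. It is the law $N(\rho z,1/2)$ conditioned to be positive. Put $\ell(z)=\ln(\Phi(z)/\Phi(-z))$. Then $\ell'(z)$ is $\sqrt2$ times the sum of the means of $\mu_z$ and $\mu_{-z}$. Finally, put $c_0=\int\zeta e^{-\ell(\zeta)}d\mu$.

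**Lemma 4.** *Either $p_j\equiv0$ for all $j\ge1$, or $p_j\equiv1$ for all $j\ge1$, or $p_j=\sigma(v_j)$ with smooth $v_j$ satisfying*
$$\partial_zv_j\ge0\ \ (j\ge1),\qquad\partial_zv_j\le\ell'\ \ (j\ge2),\qquad\partial_zv_j\ge c_0\ \ (j\ge3).$$

*Proof of Lemma 4.* The constant cases occur when $g$ has errors of only one kind. If $g$ has no errors, then $v_1=0$. At all other steps, (8) shows that $\partial_zv_{j+1}$ is $\sqrt2$ times the sum of the means of the probability measures proportional to
$$Vp_j(-\zeta,w)\,\mu_z(d\zeta)\qquad\text{and}\qquad\big(1-Vp_j(\zeta,w)\big)\,\mu_{-z}(d\zeta).$$
This proves the first bound. For $j\ge1$ both weights are non-increasing in $\zeta$, so they can only lower the means. This proves the second.

For $j\ge2$ and $q(w)=p_j(0,w)$, the first two bounds imply
$$e^{-\ell(\zeta)}\le\frac{p_j(-\zeta,w)}{q(w)}\le1,\qquad e^{-\ell(\zeta)}\le\frac{1-p_j(\zeta,w)}{1-q(w)}\le1 .\tag{9}$$
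Hence both means are at least $c_0$ at $z=0$. The first mean increases with $z$ and the second decreases, which proves the third bound. $\square$

Constant classifiers have error $1/2$. Otherwise fix $j\ge2$ and $w$, and put $v=v_j(0,w)$. For $z>0$, Lemma 4 shows that the error probabilities at $(z,w)$ and $(-z,w)$ add up to at least
$$\sigma(-v-\ell(z))+\sigma(v-\ell(z))=1-\frac{\sinh\ell(z)}{\cosh\ell(z)+\cosh v}\ge2\Phi(-z).$$
The last step takes the minimum at $v=0$. It remains to note that $\int_0^\infty2\Phi(-z)\,d\gamma=1/4$. $\square$

### 3.3. Collapse to alternating constant classifiers

A legacy system usually compares a score with an adjustable threshold. We now show that at most one threshold escapes collapse.

**Theorem 3.** *There is an absolute constant $\beta<1$, and for each $\varepsilon>0$ an integer $J$, with the following property. Let $n$ be arbitrary, let $s:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz, and put $g_\theta=1\{s>\theta\}$. Then, for every $\theta$ outside an interval of length at most $\varepsilon$, there is $\chi\in\{0,1\}$ such that*
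$$\big\|T^jg_\theta-\big((\chi+j)\bmod2\big)\big\|_1\le3\beta^{\,j-J}\qquad\text{for all }j\ge J.$$

*Proof of Theorem 3.* Call a profile $v:\mathbb R\to\mathbb R$ *regular* if
$$c_0(z'-z)\le v(z')-v(z)\le\ell(z')-\ell(z)\qquad\text{for }z<z'.$$
Call $p=\sigma(v)$ regular if all its profiles $v(\cdot,w)$ are regular. By Lemma 4, for $j\ge3$ the function $p_j^\theta=S^jg_\theta$ is regular, or identically $0$, or identically $1$.

Let $p$ be regular and $q=p(0,\cdot)$. Then $p\ge q$ for $z>0$, and $p\le\sqrt{q}\,e^{\ell(|z|)/2}$ everywhere. Hence
$$\tfrac12q(w)\le\int p(z,w)\,d\gamma(z)\le3\sqrt{q(w)} .\tag{10}$$
The same holds for $1-p$ and $1-q$.

The next two lemmas show that $S$ contracts near the constants and expands away from them.

**Lemma 5.** *There are absolute constants $\delta_0,\beta\in(0,1)$ such that, if $p$ is regular and $\|q\|_2\le\delta_0$, then $q'=Sp(0,\cdot)$ satisfies $\|q'\|_2\le\beta^2\|q\|_2$. The same holds for $1-q$ and $1-q'$.*

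*Proof of Lemma 5.* Put $\beta_0=\int e^{-c_0\zeta}d\mu<1$, and choose $\eta>0$ with $\beta_1=\beta_0(1-\eta)^{-3}<1$. Regularity gives
$$A_0\le\frac{\beta_0q}{1-q},\qquad B_0\ge\int\sigma\big(-v(0,w)-\ell(\zeta)\big)\,d\mu .$$
So there is $\delta>0$ such that, outside $N=\{q>\delta\}$, we have $A_0\le\beta_0q/(1-\eta)$ and $B_0\ge1-\eta$. Also $A_0\le1$ everywhere.

Where $V1_N\le\eta$, we have $VB_0\ge(1-\eta)^2$. Elsewhere $q'\le1\le V1_N/\eta$. Thus (8) gives $q'\le\beta_1Vq+CV1_N$. By the inequalities of Nelson and Markov,
$$\|q'\|_2\le\beta_1\|q\|_2+C\gamma(N)^{2/3}\le\beta_1\|q\|_2+C\|q\|_2^{4/3}.$$
Take $\delta_0$ small. The last assertion follows by applying the involution $*$. $\square$

Let $\mathcal P_M$ be the set of regular profiles with $|v(0)|\le M$. It is convex, and compact under locally uniform convergence. Write $A_z(v),B_z(v)$ for the integrals in (8) with $p=\sigma(v)$. For $R\ge1$ put
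$$A_z^\circ(v)=\int_0^Re^{\sqrt2z\zeta}\sigma'(v(-\zeta))\,d\mu,\qquad B^\circ_z(v)=\int_0^Re^{-\sqrt2z\zeta}\sigma'(v(\zeta))\,d\mu .$$

**Lemma 6.** *For each $M$ there are $\eta>0$ and $R\ge1$ such that*
$$\frac{A_z^\circ(v)}{A_z(v)}+\frac{B_z^\circ(v)}{B_z(v)}\ge1+3\eta\qquad\text{for }v\in\mathcal P_M,\ |z|\le R .$$

*Proof of Lemma 6.* First take $R=\infty$, and write $p=\sigma(v)$, $q=p(0)$. The first ratio is the mean of $1-p(-\zeta)$ under the probability measure proportional to $p(-\zeta)\mu_z$. The second is the mean of $p(\zeta)$ under the one proportional to $(1-p(\zeta))\mu_{-z}$.

The integrands are at least $1-q$ and $q$, respectively. For $\zeta\ge1$ they exceed these values by at least $c(M)>0$. By (9) and monotonicity in $z$, the set $\{\zeta\ge1\}$ has mass at least $\int_1^\infty e^{-\ell}d\mu$ under the first measure if $z\ge0$, and under the second if $z\le0$. So the sum is at least $1+4\eta$ for some $\eta=\eta(M)>0$.

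For $|z|\le R$ both measures are stochastically dominated by $\mu_R$. Since $\rho<1$, we can choose $R$ with $\mu_R((R,\infty))\le\eta/2$. $\square$

We return to the theorem. For $j\ge3$, let $I_j$ be the set of $\theta$ for which $q=p_j^\theta(0,\cdot)$ satisfies $\|q\|_2>\delta_0$ and $\|1-q\|_2>\delta_0$. It is an interval, because $p_j^\theta$ is non-increasing in $\theta$. Lemma 5 gives $I_{j+1}\subset I_j$. Together with (10), it also gives the asserted estimate for every $\theta\notin I_J$.

It remains to assume that $I_J$ is longer than $\varepsilon$ and to bound $J$ in terms of $\varepsilon$. We shall find two orbits whose distance grows geometrically up to time $J$ and yet stays bounded. Below, $c$ may depend on $\varepsilon$.

*Step 1: both kinds of error are present.* Isoperimetry gives
$$\|g_\theta-g_{\theta'}\|_1\ge c'(c,\varepsilon)>0\quad\text{if }\theta'-\theta\ge\varepsilon/6\text{ and }c\le\|g_\theta\|_1\le1-c.\tag{11}$$
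Take three points of $I_J$ spaced $\varepsilon/2$ apart. By (11), at most one of the corresponding systems is very close to $f$. So there are $\theta_1,\theta_2\in I_J$ with $\theta_2-\theta_1\ge\varepsilon/2$ and $\operatorname{err}(g_{\theta_i})\ge c$. We claim that
$$a_j:=\|(1-f)p_j^\theta\|_1\ge c,\qquad b_j:=\|f(1-p_j^\theta)\|_1\ge c\tag{12}$$
for all $j\le J$ and $\theta\in[\theta_1,\theta_2]$.

By monotonicity it suffices to treat the two endpoints. For $j\ge3$, (12) follows from (9) and the definition of $I_j$. For $j\le2$, Lemma 1 gives $\operatorname{err}(p_j^\theta)\ge c$. Then (1) and (4) yield $a_{j+1}\le a_j/\lambda+C\lambda^{1/2}$ for all $\lambda>0$. So the lower bound passes from $a_3$ back to $a_2,a_1,a_0$. The argument for $b_j$ is the same.

*Step 2: dependence on $w$ fades.* Here we compare a solution with its translates, as in the sliding method [14]. By (8), translating $Sp$ by $d$ in $w$ is the same as translating $p$ by $\rho d$. Since $s$ is $1$-Lipschitz and $S$ preserves order,
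$$p_j^{\theta+\rho^jr}(z,w)\le p_j^\theta(z,w+d)\le p_j^{\theta-\rho^jr}(z,w)\qquad\text{for }\|d\|\le r .$$
The difference of the outer terms has integral at most $2\rho^jr$ over $\theta\in\mathbb R$. Letting $r\to0$, Fatou's lemma gives $\int\|\nabla_wp_j^\theta(z,w)\|\,d\theta\le2\rho^j$ for $j\ge1$.

Let $\bar p$ denote the mean of $p$ over $w$. Pisier's inequality now gives
$$\int\|p_j^\theta-\bar p_j^\theta\|_1\,d\theta\le3\rho^j .$$

Let $\tau>0$ be a small absolute constant, to be fixed in Step 3. Sum the last bound over $j\ge j_0$, with $j_0=j_0(\varepsilon)\ge3$ large. Then the first and the last third of $[\theta_1,\theta_2]$ each contain a threshold satisfying
$$\|p_j^\theta-\bar p_j^\theta\|_1\le\tau^3/2\qquad\text{for all }j\ge j_0.\tag{13}$$
Denote the two orbits by $\tilde p_j\ge p_j$, and their logits by $\tilde v_j\ge v_j$. We may assume $J>j_0$.

*Step 3: the gap grows.* For $j_0\le j\le J$, let $G_j$ be the set of $w$ for which $p_j(\cdot,w)$ and $\tilde p_j(\cdot,w)$ are both within $\tau$, in $L^1(\gamma)$, of their means over $w$. Put $G_j'=\{V1_{G_j^c}\le\tau\}$. By (13) and Markov's inequality,
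$$\gamma(G_j)\ge1-\tau^2,\qquad \gamma(G_j')\ge1-\tau.$$

Require $\tau\le\delta_0^2/4$. By (10) and the definition of $I_j$, both $\|p_j\|_1$ and $\|\tilde p_j\|_1$ lie in $[\delta_0^2/2,\,1-\delta_0^2/2]$. By (10) again, both profiles at any $w\in G_j$ belong to $\mathcal P_M$, for an absolute constant $M$. Take $\eta,R$ from Lemma 6 and define
$$F_j(w)=1_{G_j}(w)\min_{|z|\le R}(\tilde v_j-v_j)(z,w).$$
Then $0\le F_j\le2M$.

Interpolate by $v^\lambda=(1-\lambda)v_j+\lambda\tilde v_j$. The logit of $S\sigma(v^\lambda)$ is $\ln VA_z(v^\lambda)-\ln VB_z(v^\lambda)$. We integrate its derivative in $\lambda$. All contributions are non-negative, so Tonelli's theorem applies and we may discard those with $\zeta>R$. This gives
$$(\tilde v_{j+1}-v_{j+1})(z,w)\ge\int_0^1\left(\frac{V[F_jA_z^\circ(v^\lambda)]}{V[A_z(v^\lambda)]}+\frac{V[F_jB_z^\circ(v^\lambda)]}{V[B_z(v^\lambda)]}\right)(w)\,d\lambda .\tag{14}$$

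The function $A_z((1-\lambda)v+\lambda\tilde v)$ is positive and continuous on the compact set $\mathcal P_M^2\times[0,1]\times[-R,R]$. By compactness, the metric $\|\sigma(v)-\sigma(v')\|_1$ induces the topology of $\mathcal P_M$. So, as $\tau\to0$, the values of $A_z(v^\lambda)$ at any two points of $G_j$ have ratio tending uniformly to one. For $w\in G_j'$, the complement of $G_j$ contributes at most $C(R)\tau$ to $V[A_z(v^\lambda)](w)$.

We can therefore fix $\tau$ so small that
$$V[A_z(v^\lambda)](w)\le\frac{1+3\eta}{1+2\eta}\,A_z\big(v^\lambda(\cdot,w')\big)\qquad(w\in G_j',\ w'\in G_j,\ |z|\le R),$$
and likewise for $B_z$. We also require $\tau\le1/4$ and $(1+2\eta)(1-2\tau)^6\ge1+\eta$. Then (14) and Lemma 6 give
$$F_{j+1}\ge(1+2\eta)\,1_G\,VF_j,\qquad G=G_{j+1}\cap G_j' .$$

Hölder's inequality gives
$$\gamma(G)\le\Big(\int_G(VF)^{1/4}d\gamma\Big)^{2/3}\Big(\int(VF)^{-1/2}d\gamma\Big)^{1/3}.$$
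With Borell's inequality this yields $\|1_GVF\|_{1/4}\ge\gamma(G)^6\|F\|_{1/4}$. Since $\gamma(G)\ge1-2\tau$, we conclude that
$$2M\ge\|F_J\|_{1/4}\ge(1+\eta)^{J-j_0}\|F_{j_0}\|_{1/4}.\tag{15}$$

*Step 4: the gap at time $j_0$ is not too small.* Suppose that $0\le F\le1$ and $\|F\|_1\ge c$. By (1), for all $w$ outside a set of measure $1/8$ there is $z\in[-1,1]$ with $UF(z,w)\ge c'$. By (2), for those $w$,
$$\min_{|z|\le R}UF(z,w)\ge c''.\tag{16}$$

The denominator in (4) is at most one. Subtracting the two fractions therefore gives
$$(\tilde p_{j+1}-p_{j+1})(-z,w)\ge\Big(\min\big\{U[(1-f)p_j],\,U[f(1-p_j)]\big\}\;U[\tilde p_j-p_j]\Big)(z,w).$$
By (11) and (12), $\|\tilde p_0-p_0\|_1\ge c$. Apply (16) to the three functions on the right, using (12), and repeat this $j_0$ times. At each step, $\min_{|z|\le R}(\tilde p_{j+1}-p_{j+1})\ge c$ on a set of $w$ of measure at least $5/8$.

Since $\tilde v-v\ge\tilde p-p$ and $\gamma(G_{j_0})\ge15/16$, we obtain $\|F_{j_0}\|_{1/4}\ge c(\varepsilon)$. Now (15) bounds $J$ in terms of $\varepsilon$ alone. $\square$

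We now state the conclusion for the cascade itself. Inputs are rescaled so that their coordinates have unit variance.

**Corollary 1.** *For each $\varepsilon>0$ there is $J$ with the following property. Let $s_n$ be $1$-Lipschitz on the sphere of radius $\sqrt n$. There are intervals $I^{(n)}$ of length at most $\varepsilon$ such that the following holds whenever $\theta_n\notin I^{(n)}$ and*
$$g(y)=1\{s_n(\sqrt n\,y/\|y\|)>\theta_n\}$$
*has error bounded away from zero. There are $\chi_n\in\{0,1\}$ such that, for every fixed $j\ge J$ and $t$ as in (5),*
$$P\Big(\nu\big\{H_t=(\chi_n+j)\bmod2\big\}\ge1-\varepsilon\Big)\to1 .$$

*Proof.* The function $s_n(\sqrt n\,x/\|x\|)$ is $2$-Lipschitz on $\{\|x\|\ge\sqrt n/2\}$. Extend it from this set to $\mathbb R^n$ with the same constant. This changes $g$ by $o(1)$ in $L^1(\gamma)$. Apply Theorem 3 to half of the extension with $\varepsilon/2$, enlarge $J$, and use Theorem 1 with $\psi=1$. $\square$

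### 3.4. Absence of convergence for arbitrary classes

We now drop all assumptions on the shape of the classes and on the score. The dimension $d$ below is arbitrary but fixed. If $f$ and $g$ depend on only $d$ coordinates of $\mathbb R^n$, their plateaus are the same for all $n\ge d$.

**Theorem 4.** *Let $f:\mathbb R^d\to\{0,1\}$ satisfy $0<\|f\|_1<1$. Let the classifiers $g\le\tilde g$ have positive errors and differ on a set of positive measure. Then at least one of the sequences $T^jg$, $T^j\tilde g$ fails to converge, even weakly in $L^2(\gamma)$.*

In particular, among the distinct imperfect systems obtained by thresholding any one score, at most one has convergent plateaus.

*Proof of Theorem 4.* Suppose that both sequences converge. Since $T$ reverses order, they have a common limit $h$. By Lemma 1, $\operatorname{err}(h)>0$. On uniformly bounded sequences, $U$ turns weak convergence into locally uniform convergence. So $Th=h$, and both sequences converge locally uniformly.

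A classifier with errors of only one kind generates an orbit alternating between $0$ and $1$. Hence $h$ and all the iterates have errors of both kinds. Let $\Delta_j$, $j\ge1$, be the absolute difference of the logits of $T^jg$ and $T^j\tilde g$. It is continuous, strictly positive by (4), and tends to zero locally uniformly. We shall show that it must grow.

Let $k(x,y)$ be the kernel of $U$ with respect to $\gamma$. It is positive, continuous and symmetric. Unmarked integrals below are with respect to $\gamma$. Put $e=|h-f|\in(0,1)$ and $E=Ue$, and write $x\sim y$ if $f(x)=f(y)$. The equation $Th=h$ reads
$$\int_{y\sim x}k(x,y)e(y)=(1-e(x))E(x),\qquad\int_{y\not\sim x}k(x,y)e(y)=e(x)E(x).\tag{17}$$
In logits, the derivative of $T$ at $h$ has kernel $-L$, where
$$L(x,y)=\frac{k(x,y)\,e(y)(1-e(y))}{E(x)}\times\begin{cases}1/(1-e(x)),&x\sim y,\\ 1/e(x),&x\not\sim y.\end{cases}$$
Interpolate between the logits as in (14). For every ball $Q$, every $\eta>0$ and all large $j$, we obtain
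$$\Delta_{j+1}(x)\ge(1-\eta)\int_QL(x,y)\Delta_j(y),\qquad x\in Q.\tag{18}$$

On $Q\times Q$ the kernel $L$ lies between positive constants. By Jentzsch's theorem [15], such a kernel has an eigenvalue $\Lambda_Q>0$ with an eigenfunction $\varphi$ lying between positive constants. If $\Lambda_Q>1$ for some $Q$, then (18) forces $\Delta_j$ to grow geometrically, a contradiction.

We bound $\Lambda_Q$ by geometric symmetrization of the kernel, cf. [16]. The inequality of arithmetic and geometric means gives
$$\Lambda_Q\int_QeE=\iint_{Q\times Q}e(x)E(x)L(x,y)\frac{\varphi(y)}{\varphi(x)}\ge\iint_{Q\times Q}W,$$
where $W(x,y)^2=e(x)E(x)L(x,y)\,e(y)E(y)L(y,x)$.

Put $r=e/(1-e)$. Then $W=k(x,y)e(x)e(y)$ for $x\sim y$. For $x\not\sim y$ there is an extra factor $(r(x)r(y))^{-1/2}$. Let $\pi$ be the measure with density $k(x,y)e(x)e(y)$ on $\{x\not\sim y\}$, and let $|\pi|$ be its mass. Since $\int eE=\iint k(x,y)e(x)e(y)$, monotone convergence gives $\Lambda_Q>1$ for large $Q$, provided that
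$$\int(r(x)r(y))^{-1/2}d\pi>|\pi|.$$
By the Cauchy–Schwarz inequality, it is enough to prove
$$\int(r(x)r(y))^{1/2}\,d\pi<|\pi| .\tag{19}$$

Put $\psi=e\sqrt r$. By $2\sqrt{r(x)r(y)}\le r(x)+r(y)$ and (17),
$$\iint_{x\sim y}k(x,y)\psi(x)\psi(y)\le\int e\,r\,(1-e)E=\int e^2E=|\pi| .$$
Let $U^{1/2}$ be the Ornstein–Uhlenbeck operator with correlation $\sqrt\rho$. The last bound shows that $U^{1/2}[f\psi]$ and $U^{1/2}[(1-f)\psi]$ belong to $L^2$. In particular $\psi\in L^1$. The operator $U^{1/2}$ is injective on $L^1(\gamma)$, because it acts on finite signed measures by a dilation followed by a Gaussian convolution. Therefore
$$0<\big\|U^{1/2}[(2f-1)\psi]\big\|_2^2=\iint_{x\sim y}k(x,y)\psi(x)\psi(y)-\int(r(x)r(y))^{1/2}d\pi .$$
This proves (19). $\square$

## 4. Discussion

### 4.1. The source of the oscillation

The answer at $y$ is the label of the latest mistake in $D_y$. By (6), that mistake is typically shorter than $y$ by the factor $\sqrt2\alpha$. At that radius, answers are revised exponentially more slowly. So each layer of the ball reacts to the errors of an inner layer that is still on the previous plateau. This is why we need $\alpha>1/\sqrt2$. The same value divides two regimes of pairwise separation in [3].

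An excess of false positives produces mostly rejecting correctors, and hence an excess of false negatives on the next plateau. Lemma 6 and inequality (19) show that this response overshoots. Deducing generic behaviour from the instability of ordered orbits is a standard strategy for monotone dynamical systems [17].

### 4.2. Correcting without looking for mistakes

Suppose that a cap with the true label is added at every input, whether or not a mistake was made. This is a dead leaves model [18]. For $t/t_1\to\infty$, the answer at a typical $y$ is the label of a uniform point of $D_y\cap B_n(1)$. By Lemma 2, the expected error for half-spaces tends to $\|Uf-f\|_1=1/4$.

Thus, from the second plateau on, reacting to mistakes is asymptotically no better than this blind rule. In the setting of Corollary 1 it eventually has twice the error.

### 4.3. Scope

The results are consistent with stochastic separation theorems, which concern the plateau $j=0$. They apply to rule (3), where the newest corrector has priority and no corrector is validated or removed. We let $n\to\infty$ first and then $j\to\infty$, and we do not describe the transitions between plateaus. Collapse to constants is proved for half-space classes. For general classes we prove an error floor and absence of convergence.

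## 5. Examples

### 5.1. A detector with false positives only

Let $g\ge f$ have positive error, with both classes of positive measure. Then $Tg=0$, $T^2g=1$, $T^3g=0$, and so on. The collapse is complete on the first plateau, whatever the shape of the classes.

### 5.2. A slightly misaligned linear classifier

Let $f=1\{z>0\}$ and $s=z\cos\phi+w_1\sin\phi$ with small $\phi>0$. For $\theta=0$, the symmetry $x\mapsto-x$ keeps the acceptance rate of every plateau equal to $1/2$. So the exceptional interval in Theorem 3 cannot be omitted. It must contain $0$ for every $\varepsilon$, and hence every $\theta\ne0$ leads to collapse. At $\theta=0$ the error still rises from $\phi/\pi$ to at least $1/4$.

### 5.3. Sharpness of the constant 1/4

Let $f=1\{z>0\}$, and let $g$ be wrong exactly on $\{|z|<\delta\}$. By (8), $|v_1(z)|\le2\sqrt2\,\delta|z|$. As $\delta\to0$, we have $Tg\to1/2$ and $T^2g\to\Phi(z)$ pointwise. The errors on plateaus $0,1,2$ therefore tend to $0$, $1/2$ and $1/4$, so Theorem 2 is sharp.

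## 6. Conclusion

In high dimension, a cascade of one-trial correctors preserves the legacy behaviour for about $(2\alpha)^n$ inputs and then follows the iterates of the map (4). These iterates regenerate errors and, with at most one exceptional operating point, never settle. For half-spaces they generically alternate between the two constant answers. The safety of individual correctors therefore does not carry over to their unlimited accumulation.

Several questions remain open:

- the typical behaviour for fixed $n$ and $t\to\infty$;
- thresholds $\alpha\le1/\sqrt2$, and distributions other than the ball;
- the class shapes for which the oscillation ends in complete collapse;
- one-trial rules for validating or retiring correctors that make the cascade consistent.
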